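# Online Fair Division with Additional Information: A Pigeonhole Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the online allocation of indivisible goods when each agent's multiset of values is known in advance. Neoh, Peters, and Teh (2026) proved that these *frequency predictions* make every feasible offline share attainable online. Their algorithm simulates a picking sequence after every arrival, and both their analysis and a later one track an invariant across the simulations. We prove the full theorem with neither a simulation nor an invariant. Each rank becomes a slot with a fixed threshold, each good enters the first empty slot that accepts it, and the pigeonhole principle shows that every slot is filled. The same count handles noisy predictions. We also shorten the proof of their guarantees under normalization information.

## 1. Introduction

Many indivisible resources have to be divided before all of them have been seen. A food bank, for example, passes on today's donations without knowing tomorrow's (Aleksandrov et al., 2015). *Online fair division* models this situation by a stream of goods, each of which is assigned permanently as soon as its values are revealed.

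What can be guaranteed depends on what is known about the stream. With three or more agents, even knowing every agent's total value permits no positive approximation of the maximin share (Zhou et al., 2023). Neoh et al. (2026) showed that knowing every agent's multiset of values is enough to recover *every* share guarantee that is feasible offline.

Their result is an online version of the reduction to ordered instances of Bouveret and Lemaître (2016). Offline, that reduction rests on one observation: $k-1$ picks cannot exhaust an agent's $k$ best goods. Can the online theorem be proved from this observation alone? We show that it can.

### 1.1 Our Contributions

In Section 3, we give a new proof of the share theorem of Neoh et al. (2026, Theorem 5.1). It covers every feasible share, any number of agents, ties, and an adaptive adversary, and it invokes no earlier result. It also yields the good-by-good guarantee that Neoh and Teh (2026) later established for the original algorithm. Table 1 compares the three arguments. In Section 3.1, we apply the same count to inaccurate predictions.

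In Section 4, we turn to the other principal positive result of Neoh et al.: known totals suffice for PROP1, and for EF1 with two agents. The simplification here is more modest. We keep their summation but remove the active set, the running maxima, and the case analysis.

| | Neoh et al. (2026) | Neoh and Teh (2026) | This paper |
|---|---|---|---|
| Decision | Simulate the remaining picks on hypothetical goods | Same | Use the first empty slot that accepts the good |
| Data updated | Residual multisets and picking sequence | Same | Which slots are empty |
| Analysis | Comparison lemma and induction over arrivals | Monotonicity of a changing value for each turn | $k$ goods do not fit in $k-1$ slots |
| Guarantee | Bundle value and size | Good by good | Good by good |

*Table 1. Proofs of the share theorem.*

### 1.2 Further Related Work

**Frequency Predictions.** The closest argument, and the simplest earlier one that we know, is that of Neoh and Teh (2026, Lemma 2.2). They keep the original algorithm and associate with the turn currently in position $\ell$ its owner's $\ell$-th largest remaining value. They then show that this value cannot drop while the turn survives, and that the good eventually assigned to the turn is worth at least as much. Our thresholds are the initial values of these quantities, and our point is that they never need updating.

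Huang and Teh (2026, Section 5.1) also give agents the values of preassigned ranks, in a model where earlier assignments may be revised. Our comparison relies on the proof outline in Section 2.2 of Neoh and Teh and on the stated guarantees of Huang and Teh, not on their complete proofs.

**Online Matching and Packing.** The ingredients of our proof are classical. The ordered instance and the count come from Bouveret and Lemaître (2016). Matching each arrival to its first free neighbor is the Ranking rule of Karp et al. (1990), used here with a fixed order. They observed that the same matching results if the offline vertices, in order, each take their earliest available neighbor. This symmetry suggested our proof, although we do not need to invoke it. Reserving places for predicted items is also familiar from online bin packing (Angelopoulos et al., 2023).

**Normalization Information.** The algorithm of Neoh et al. for known totals refines one of Zhou et al. (2023). Teh (2027) extends it to mixed manna, again using an active set. Chen (2026) treats totals of unknown accuracy by a potential argument.

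## 2. Preliminaries

Write $[z]=\{1,\dots,z\}$. There is a set $N=[n]$ of agents and a set $G$ of $m$ goods. Agent $i$ has a value $v_i(g)\ge 0$ for each good $g$, and $v_i(S)=\sum_{g\in S}v_i(g)$ for $S\subseteq G$. An *allocation* $(A_1,\dots,A_n)$ partitions $G$ into possibly empty bundles.

The *frequency multiset* $V_i$ consists of the $m$ values $v_i(g)$. We list it as
$$a_{i1}\ge a_{i2}\ge\dots\ge a_{im}.$$

**Definition 2.1 (Feasible share).** A *share* assigns a number $s(V,n)\ge0$ to each multiset $V$ and number of agents $n$. It is *feasible* if every offline instance has an allocation with $v_i(A_i)\ge s(V_i,n)$ for all $i$.

The next definition is needed only for Section 4.

**Definition 2.2 (PROP1 and EF1).** An allocation is *PROP1* if every agent $i$ with $A_i\ne G$ has $v_i(A_i\cup\{g\})\ge v_i(G)/n$ for some $g\notin A_i$. It is *EF1* if, for all $i,j$ with $A_j\neq\varnothing$, some $g\in A_j$ satisfies $v_i(A_i)\ge v_i(A_j\setminus\{g\})$.

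**Online Setting.** The goods are presented one by one. The algorithm sees all $n$ values of the current good and must choose its recipient before seeing the next. Under *frequency predictions*, it is told $V_1,\dots,V_n$ at the start, but not the arrival order or which values belong to the same good. Under *normalization information*, it is told only that $v_i(G)=1$ for all $i$. Subject to this information, an adversary may choose each good in response to earlier decisions. Our proofs concern an arbitrary completed run, so they cover such an adversary.

## 3. Frequency Predictions

We begin with the share theorem.

**Theorem 3.1** (Neoh et al., 2026, Theorem 5.1). *For every feasible share $s$, there is a deterministic online algorithm that, given frequency predictions, returns an allocation with $v_i(A_i)\ge s(V_i,n)$ for every agent $i$.*

*Proof.* Consider the offline instance on items $1,\dots,m$ in which agent $i$ values item $k$ at $a_{ik}$. This instance is known before any good arrives, and its frequency multisets are $V_1,\dots,V_n$. By feasibility, we can choose a partition $(B_1,\dots,B_n)$ of $[m]$ with
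$$\sum_{k\in B_i}a_{ik}\ \ge\ s(V_i,n)\qquad\text{for all } i\in N. \tag{1}$$

Create *slots* $1,\dots,m$, each with room for one good. Slot $k\in B_i$ is *owned* by agent $i$, and it *accepts* a good $g$ if $v_i(g)\ge a_{ik}$.

> **Algorithm 1.** Put each arriving good in the lowest-numbered empty slot that accepts it, and give it to that slot's owner. If there is no such slot, give the good to agent 1 without filling a slot.

Slot $k$ accepts at least $k$ goods, namely its owner's $k$ most valuable ones. If it stayed empty throughout the run, each of these goods would have been put in a lower-numbered slot. There are only $k-1$ such slots, so this is impossible.

Hence every slot is filled. Agent $i$ therefore receives, for each $k\in B_i$, a separate good worth at least $a_{ik}$ to her, and (1) gives $v_i(A_i)\ge s(V_i,n)$. ∎

In the offline reduction, the owner of turn $k$ takes her best remaining good, which cannot be identified without seeing the future. Any of her $k$ best goods would serve, however, and her prediction lets her recognize one when it arrives.

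**Example 3.2.** We borrow the data $V_1=\{7,4,1\}$, $V_2=\{6,5,1\}$, $B_1=\{1,3\}$, and $B_2=\{2\}$ from Neoh et al. The three slots have thresholds $7,5,1$. Suppose that the goods arrive with value pairs $(7,1),(4,5),(1,6)$.

Slots 1 and 3 both accept the first good, and it enters slot 1, which no later good could fill. The next two goods enter slots 2 and 3. The agents obtain values $8$ and $5$, exactly as promised by the partition. The original algorithm gives them $11$ and $6$ on this input, so the two algorithms have the same guarantee but can return different allocations.

Since the $m$ goods fill all $m$ slots, the fallback in Algorithm 1 is never used. Moreover, the count did not depend on (1). Mapping each good to its slot thus gives the following guarantee, which Neoh and Teh (2026, Lemma 2.2(i)) proved for the original algorithm.

**Corollary 3.3.** *For any partition $(B_1,\dots,B_n)$ of $[m]$, Algorithm 1 returns an allocation with bijections $\varphi_i\colon A_i\to B_i$ such that $v_i(g)\ge a_{i,\varphi_i(g)}$ for all $i\in N$ and $g\in A_i$.*

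In particular, $|A_i|=|B_i|$ and $v_i(A_i)\ge\sum_{k\in B_i}a_{ik}$. These are the only properties of their algorithm that Neoh et al. use for approximate maximin shares, for EFX with two agents, and for noisy frequency predictions. Algorithm 1 can replace it in all three applications.

The rule is also efficient. Store each agent's empty slots, ordered by number, in a balanced search tree. Her thresholds are nonincreasing in this order, so one search finds her first empty slot that accepts a given good. Taking the smallest answer over all agents costs $O(n\log m)$ operations per good, compared with the $O(mn)$ stated for the original simulation. The whole algorithm runs in polynomial time whenever the offline partition can be found in polynomial time.

### 3.1 Guarantees under Noisy Frequency Predictions

Now suppose that the algorithm receives multisets $\widehat V_i$ with entries $\widehat a_{i1}\ge\dots\ge\widehat a_{i\widehat m}\ge0$, where $\widehat m\ge 1$ may differ from $m$. We measure agent $i$'s error by the largest number of goods that she is missing at any predicted level:
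$$d_i=\max\Bigl\{0,\ \max_{k\in[\widehat m]}\bigl(k-|\{g\in G: v_i(g)\ge \widehat a_{ik}\}|\bigr)\Bigr\}.$$
For instance, $d_i=0$ if the prediction underestimates her values rank by rank. If it is obtained by changing $d$ entries of $V_i$, then $d_i\le d$.

**Proposition 3.4.** *Let $s$ be feasible, and run Algorithm 1 with the partition and thresholds computed from $\widehat V_1,\dots,\widehat V_n$. At most $d_i$ slots of agent $i$ remain empty. Consequently,*
$$v_i(A_i)\ \ge\ s(\widehat V_i,n)-d_i\,\widehat a_{i1}.$$

The proof, in Appendix A, repeats the count above. The algorithm does not need to know the errors, and each agent's bound is unaffected by errors in the other agents' predictions.

## 4. Normalization Information

We next assume only that $v_i(G)=1$ for all $i$. Let $n\ge2$ and $\alpha=(n-1)/n$. Call agent $j$ *eligible* for an arriving good $g$ if the bundle $S_j$ that she currently holds satisfies
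$$v_j(S_j)+\alpha\,v_j(g)<\frac1n.$$

> **Algorithm 2.** Give each arriving good to an eligible agent who values it most. If no agent is eligible, give it to agent 1.

The coefficient $\alpha$ and the threshold $1/n$ are those of Neoh et al. Here, however, eligibility is decided afresh for each good, and only the current bundle values are stored. For the final allocation, let $M_i$ be agent $i$'s largest value for a good outside $A_i$, or $0$ if there is none.

**Theorem 4.1** (cf. Neoh et al., 2026, Theorems 4.1 and 4.2). *Given normalization information, Algorithm 2 returns an allocation with*
$$v_i(A_i)+\alpha M_i\ \ge\ \frac1n\qquad\text{for all } i\in N. \tag{2}$$
*This allocation is PROP1, and it is EF1 if $n=2$.*

An agent violating (2) would have been eligible for every good that she lost. This bounds her value for every other bundle, and the bounds leave her total below $1$. Appendix B gives the details and shows that the argument also applies to the original algorithm.

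## 5. Conclusion

The transfer of offline shares to online allocation follows from the same count as the offline reduction to ordered instances. Frequency predictions are used only to choose the slots' owners and thresholds, and neither changes once goods begin to arrive. The count controls each agent's own bundle but not how the remaining goods are divided. Envy-based guarantees for three or more agents therefore need further arguments, such as those of Neoh and Teh (2026).

## Appendix

### A. Omitted Proof from Section 3.1

*Proof of Proposition 3.4.* If agent $i$ has an empty slot at the end, let $k$ be her highest-numbered one. It accepts at least $k-d_i$ goods, and each of them was put in a different slot below $k$. Hence at most $d_i$ of the slots $1,\dots,k$ are empty, and these include all of her empty slots.

Her thresholds sum to at least $s(\widehat V_i,n)$, and each is at most $\widehat a_{i1}$. Her filled slots thus contribute at least $s(\widehat V_i,n)-d_i\widehat a_{i1}$. Any goods that she receives through the fallback have nonnegative value. ∎

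### B. Omitted Proof from Section 4

*Proof of Theorem 4.1.* Suppose that $v_i(A_i)+\alpha M_i<1/n$. Then $i$ was eligible for every good outside $A_i$, so the following holds.

> $(*)$ For every $j\ne i$ and $g\in A_j$, agent $j$ was eligible for $g$, and $v_i(g)\le v_j(g)$.

Fix $j\ne i$ with $A_j\ne\varnothing$, and let $h$ be the last good that $j$ received. By $(*)$ and $\alpha+1/n=1$,
$$v_i(A_j)\ \le\ v_j(A_j\setminus\{h\})+\alpha\,v_j(h)+\frac{v_i(h)}{n}\ <\ \frac{1+M_i}{n}.$$
The bound $v_i(A_j)<(1+M_i)/n$ also holds if $A_j=\varnothing$. Summing over $j\neq i$ gives
$$1=v_i(G)\ \le\ v_i(A_i)+\alpha M_i+\alpha\ <\ \frac1n+\alpha=1,$$
a contradiction. This proves (2).

Since $\alpha\le1$, inequality (2) implies PROP1. If $n=2$ and $j$ is the other agent, it reads $2v_i(A_i)+M_i\ge v_i(A_i)+v_i(A_j)$. Thus $v_i(A_i)\ge v_i(A_j)-M_i$, which is EF1. ∎

**Remark.** The argument also covers Algorithm 1 of Neoh et al. When $g$ arrives, that algorithm permanently deactivates each agent $j$ for whom
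$$x_j=v_j(S_j)+\alpha\max\{\mu_j,v_j(g)\}\ \ge\ \frac1n,$$
where $\mu_j$ is her largest value for a good already given to someone else (initially $0$). It then gives $g$ to an active agent who values it most, or to agent 1 if none remains.

We always have $x_i\le v_i(A_i)+\alpha M_i$. If $g\notin A_i$, this holds because the maximum is at most $M_i$. If $g\in A_i$, it holds because $x_i\le v_i(S_i\cup\{g\})+\alpha\mu_i$. So an agent violating (2) is never deactivated. Every agent who survives the test is eligible for $g$, so $(*)$ holds, and the rest of the proof is unchanged.
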